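# Unstable and chaotic quasispecies in the hawk-dove game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an infinite population of sequences playing the hawk-dove game, with a strategy determined by the number of hawk alleles. There is always exactly one stationary quasispecies, and it attracts every population if the alleles act additively. Otherwise it can be unstable at all sufficiently small mutation rates. For any alphabet, this happens for long sequences with a suitable monotone genotype-phenotype map. If hawk alleles form a sufficiently small fraction of the alphabet, 15 loci and an arbitrarily small deviation from additivity suffice. In that regime, with enough loci, any smooth flow on a closed manifold, combined with a fast rotation, can be reproduced to any accuracy on an attracting invariant manifold. The population can thus cycle or move chaotically while its average strategy stays arbitrarily close to the Nash equilibrium.

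## Introduction

The balance of mutation and selection is usually described by a stationary distribution of sequences. In Eigen's theory [1], linearity justifies this: in a fixed fitness landscape, every population converges to the leading eigenvector of a matrix, the *quasispecies*. Lässig, Tria and Peliti [2] let fitness come from a game instead. Their sequences encode mixed strategies of the hawk-dove game, with each locus contributing additively. The evolution equation is then nonlinear, but they found its stationary state exactly. This state stays broad as the mutation rate vanishes, because all strategies earn the same payoff once the population average reaches the Nash equilibrium.

This neutrality raises a dynamical question. Selection fixes one number, the average strategy, and leaves the rest of the distribution free to move. Does it come to rest, and does the answer depend on additivity? One would expect convergence. The game has no cyclic dominance, selection alone moves the average monotonically towards the Nash point, and mutation alone obeys detailed balance.

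Earlier work does not settle the question. Mutation rates that depend only on the target type preserve the gradient structure of selection [3] and can stabilize equilibria of games [4], but point mutations at several loci are not of this form. Cycles occur for suitably chosen diploid fitnesses [3,5], also on sequence space [6], and for asymmetric payoff matrices [7]. Chaos has been found in language games [8] and, recently, under selection with recombination [9]. These examples use freedom in the fitness matrix, the mutation scheme or recombination. Here the mutations are point mutations, and individuals interact through a single negative feedback.

In this Letter, we show that the stationary state is always unique, and globally attracting for additive maps (Theorem 1). It can be unstable for monotone maps on any alphabet, and for nearly additive maps if hawk alleles are rare in the alphabet (Theorem 2). In the latter regime, long sequences can approximate arbitrary dynamics, accompanied by one fast angle (Theorem 3). The mechanism is a delay: present mutants descend from more hawkish ancestors, and so carry a record of past selection. To exploit it, we combine the ancestral viewpoint of [10] with the method of realizing vector fields on centre manifolds, developed for parabolic and delay equations [11–13].

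## Genotypes and strategies

Sequences have $L$ loci. Each locus has $c$ alleles, of which $a$ are hawk alleles, with $0<q=a/c<1$. It mutates at rate $\mu$ to one of the other alleles, chosen uniformly. Let $p_k$ be the frequency of sequences with $k$ hawk alleles. We measure time in units of $1/\nu$, where $\nu=\mu(c-a)/(c-1)$, and put $\rho=q/(1-q)$. Mutation acts by

$$
(Qp)_k=(k+1)p_{k+1}-kp_k+\rho\,[(L-k+1)p_{k-1}-(L-k)p_k]. \tag{1}
$$

A sequence in class $k$ plays hawk with probability $x_k\in[0,1]$. The game has resource value $\lambda$ and cost $C\lambda$, with $C>1$, so its Nash equilibrium is $x^*=1/C$. With $\bar x=\sum_k x_kp_k$, the equation of [2] is

$$
\dot p_k=(Qp)_k+\varepsilon^{-1}(x^*-\bar x)(x_k-\bar x)p_k,
\qquad \varepsilon=\frac{2x^*\nu}{\lambda L}. \tag{2}
$$

The choice in [2] is $x_k=k/L$, and this is the only ingredient we change. We call the map *additive* if $x_k$ is affine in $k$. We call it *$\vartheta$-additive* if the increments $x_{k+1}-x_k$ are positive and agree within a factor $1+\vartheta$.

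**Theorem 1.** *For every map and every $\varepsilon>0$, eq. (2) has exactly one stationary distribution. If the map is additive, every solution converges to it.*

*Proof.* Let $E(\beta)$ be the Perron eigenvalue of $Q+\beta\operatorname{diag}(x_k)$. Let $p^\beta$ be its normalized eigenvector, with average strategy $\bar x(\beta)$. Summing the eigenvalue equation gives $E(\beta)=\beta\bar x(\beta)$. By detailed balance and the Rayleigh principle, $E$ is convex. Since $E(0)=0$, the continuous function $\bar x(\beta)$ is nondecreasing. The stationary states are the $p^\beta$ with $\varepsilon\beta+\bar x(\beta)=x^*$, and this equation has exactly one root.

Now let $x_k=x_0+\alpha k$. Given a solution, regard $\beta(t)=(x^*-\bar x)/\varepsilon$ as known. Up to normalization, (2) is then a linear equation in which the loci evolve independently. Hence $p(t)$ is a mixture of laws of sums of $L$ independent Bernoulli variables. Each variable has parameter $y_0(t)$ or $y_1(t)$, the solutions of

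$$
\dot y=\rho(1-y)-y+\alpha\beta(t)y(1-y)
$$

starting at $0$ and $1$. For $z=\log[y/(1-y)]$ this reads

$$
\dot z=\rho(1+e^{-z})-(1+e^{z})+\alpha\beta(t).
$$

The right side has $z$-derivative at most $-2\sqrt\rho$. Thus $y_1-y_0\to0$ and $\bar x=x_0+\alpha Ly_0+o(1)$. Substituting this into $\beta$ gives $\dot z_0=h(z_0)+o(1)$ with $h'\le-2\sqrt\rho$. So $z_0$ converges, and $p(t)$ tends to a binomial distribution, which must be the stationary one. ∎

If the map is not constant, $E$ is analytic and not affine, hence strictly convex. In that case $\bar x'(\beta)=(\beta E'-E)/\beta^2>0$ for $\beta\ne0$.

## Slow mutation regime

We need two standard persistence results. A compact invariant $C^1$ manifold without boundary is *normally attracting* if, for some time $t>0$, the linearized flow contracts normal directions at every point, and does so more strongly than it contracts any tangent direction. Such a manifold attracts a neighbourhood of itself.

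**(P1)** [14,15] After a $C^1$-small perturbation of the vector field, or of a time-$t$ map, there is a $C^1$-close normally attracting manifold. It is the largest invariant set in a fixed neighbourhood of the original one.

**(P2)** [16] Consider a smooth system $\dot y=F(y,w,\epsilon)$, $\epsilon\dot w=H(y,w,\epsilon)$. Suppose that $H(y,w_0(y),0)=0$ and that all eigenvalues of $\partial_wH$ there have negative real part. Over any compact set of $y$, and for small $\epsilon>0$, there is a locally invariant graph, $C^2$-close to $w_0$, which attracts at a rate of order $1/\epsilon$. Consequently, normally attracting manifolds of the reduced system $\dot y=F(y,w_0(y),0)$ persist. So do its equilibria without zero eigenvalues, and their eigenvalues change little.

We say that a system *carries* a vector field $W$ on a manifold $\mathcal M$ if it has a normally attracting manifold $\mathcal N$ with the following property. Some smooth map $\pi$, defined near $\mathcal N$, restricts to a diffeomorphism $\mathcal N\to\mathcal M$ and takes the field $X$ of the system to $W$. Then $W=(D\pi\,X)\circ(\pi|_{\mathcal N})^{-1}$. If we keep $\pi$ fixed and let it ignore any new fast variables, the perturbations in (P1) and (P2) change $W$ only slightly in $C^1$.

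Write $x_k=x^*+\alpha f_k$, with $f$ not constant and $\alpha>0$ small enough that $x_k\in[0,1]$. Put $\bar f=\langle f,p\rangle=\sum_k f_kp_k$ and $\beta=-\alpha^2\bar f/\varepsilon$. Then

$$
\dot p=Qp+\beta(f-\bar f)p,\qquad
\frac{\varepsilon}{\alpha^2}\,\dot\beta=-\langle f,Qp\rangle-\beta\operatorname{Var}_pf .
$$

Take $\beta$ as the fast variable. As the slow variable, take the projection of $p$ to the hyperplane $\bar f=0$ along a fixed direction in the simplex. The variance is positive in the interior of the simplex, so (P2) applies as $\mu/\lambda\to0$. The reduced equation is

$$
\dot p=Qp+\beta fp,\qquad \langle f,p\rangle=0,\qquad
\beta=-\frac{\langle f,Qp\rangle}{\langle f^2,p\rangle}. \tag{3}
$$

It describes motion among the populations whose average strategy is exactly $x^*$.

For $\rho>0$, a stationary state of (3) with $\beta\neq0$ has no zero eigenvalue. A null vector would be a multiple of $\partial_\beta p^\beta$, defined with $f$ in place of $x$. By the remark after Theorem 1, this vector is not tangent to $\bar f=0$.

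## Nearly additive maps

For nearly additive maps, eq. (3) reduces further. A *chain* is a system

$$
\dot u_j=g_j(u_{j+1}-u_j)+K_j\,b\,u_j\quad(1\le j\le m),\qquad u_1\equiv1, \tag{4}
$$

with $m\ge2$, rates $g_1,\dots,g_{m-1}>0$, $g_m=0$, and levels $0<K_1<\dots<K_m$. The equation for $j=1$ determines $b=-g_1(u_2-1)/K_1$. The constant vector $u=\mathbf 1$ is an equilibrium.

Let $I(\tau)$ be the Markov process that starts at $1$ and jumps from $j$ to $j+1$ at rate $g_j$. It represents a line of ancestors, followed backwards in time. Let $B$ be its generator and $T_j$ the time at which it reaches $j$. With the *weights* $\kappa_j=K_j-K_{j-1}$, where $K_0=0$, define

$$
Y(s)=\sum_j\kappa_je^{-sT_j},\qquad
G(s)=\mathbb E\,Y(s)=\sum_j\kappa_j\prod_{i<j}\frac{g_i}{s+g_i}.
$$

Put $K=\operatorname{diag}(K_j)$ and $R(s)=(s-B)^{-1}$. For $\operatorname{Re}s>0$ we have $\int_0^\infty e^{-s\tau}K_{I(\tau)}\,d\tau=Y(s)/s$, and hence $(R(s)K\mathbf 1)_1=G(s)/s$.

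With $u=\mathbf 1+v$, the chain becomes

$$
\dot v=Bv+b(v)K\mathbf 1+b(v)Kv,\qquad b(v)=-(Bv)_1/K_1,\qquad v_1=0. \tag{5}
$$

The linear part is a rank-one perturbation of $B$ which maps all of $\mathbb R^m$ into $\{v_1=0\}$. Its characteristic polynomial on that subspace is therefore

$$
\frac{\det(s-B)}{s}\left[1+\frac{(BR(s)K\mathbf 1)_1}{K_1}\right]
=\frac{G(s)}{K_1}\prod_{j<m}(s+g_j). \tag{6}
$$

Zero is never an eigenvalue, since $G(0)=K_m$. We call an equilibrium *unstable* if it has an eigenvalue with positive real part.

**Lemma 1.** *Fix $C>1$ and $\vartheta>0$, and suppose that a chain carries $W$ within the region $u>0$. There are a $\vartheta$-additive map and $\delta>0$ such that, for all small $q$ and then all small $\mu/\lambda$, eq. (2) carries $\delta\widetilde W$ in the interior of the simplex, with $\|\widetilde W-W\|_{C^1}<\vartheta$.*

*Likewise, a chain with integer levels and unstable equilibrium $\mathbf 1$ gives a $\vartheta$-additive map with $L=K_m$ whose stationary state is unstable in the same regime.*

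*Proof.* We pass from the chain to (2) by successive perturbations, each covered by (P1) or (P2). First approximate the levels by rationals. Multiplying all levels by a constant only rescales $b$, so we may take them to be integers.

Next we fill in the missing levels. Put $L=K_m$ and consider the chain with levels $1,\dots,L$ and rates $\gamma_k$, where $\gamma_{K_j}=g_j$ and all other rates equal a large number $\Lambda$. The slow variables are $u_{K_2},\dots,u_{K_m}$. The other $u_k$ with $k>K_1$ are fast. If $K_1>1$, we also use the fast variables $w_k=\Lambda(u_k-1)$ for $2\le k\le K_1$, and then $b=-w_2$. Up to terms $O(1/\Lambda)$, the fast equations are

$$
\begin{aligned}
\Lambda^{-1}\dot u_k&=u_{k+1}-u_k,\\
\Lambda^{-1}\dot w_k&=w_{k+1}-w_k+kb\qquad(k<K_1),\\
\Lambda^{-1}\dot w_{K_1}&=g_1(u_{K_1+1}-1)+K_1b .
\end{aligned}
$$

Their Jacobian is block triangular. The $u$-block has only the eigenvalue $-1$. The $w$-block is the linearization of a chain with levels $1,\dots,K_1$ and unit rates. By (6), its eigenvalues are $\zeta-1$, where $\zeta^{K_1}=1$ and $\zeta\ne1$. Thus (P2) applies. At the fast equilibrium, $u_{K_j+1}=u_{K_{j+1}}$ and $g_1(u_{K_2}-1)+K_1b=0$, so the reduced system is the original chain.

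Now fix $\Lambda$, put $\gamma_0=1$, and choose

$$
f_k=k-\delta\gamma_k .
$$

This map is $\vartheta$-additive for small $\delta$. Consider (3) at $\rho=0$. Define a probability vector by $p^0_{k+1}=\delta\gamma_kp^0_k/(k+1)$, and set $u_k=p_k/p^0_k$, $\beta=1+\delta b$ and $\tau=\delta t$. Then (3) is exactly

$$
\frac{du_k}{d\tau}=\gamma_k(u_{k+1}-u_k)+f_kbu_k,\qquad
\sum_kp_k^0u_k=1,\qquad \sum_k\gamma_kp^0_k(u_{k+1}-u_k)=0 .
$$

At $\delta=0$ we have $p^0=(1,0,\dots,0)$, and the two constraints read $u_0=u_1=1$. Differentiating the last constraint in time gives an equation for $b$, in which $b$ has coefficient $1$ at $\delta=0$. The field in the variables $u_2,\dots,u_L$ is therefore smooth in $\delta$. At $\delta=0$ it is the filled-in chain.

Finally fix a small $\delta>0$. Taking $\rho>0$ small is a regular perturbation of (3), and (P2) leads from (3) to (2). ∎

## Unstable quasispecies

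**Theorem 2.** *Let $C>1$. In each of the following cases there is a map whose stationary state is unstable for all sufficiently small $\mu/\lambda$.*

*(i) For any $L\ge15$ and $\vartheta>0$, the map can be taken $\vartheta$-additive, provided $q$ is sufficiently small.*

*(ii) For any $q\in(0,1)$, the map can be taken nondecreasing and three-valued, provided $L$ is sufficiently large.*

*In both cases, the solution fails to converge for Lebesgue-almost every initial distribution.*

*Proof.* (i) Take the chain with levels $1,2,3,4,5,L$ and $g_1=\dots=g_5=1$. Its polynomial (6) is

$$
s^5+6s^4+15s^3+20s^2+15s+L .
$$

If all roots had nonpositive real part, all Hurwitz determinants would be nonnegative. But the fourth one,

$$
70(300-15L)-(90-L)^2=12900-870L-L^2,
$$

is negative for $L\ge15$. Lemma 1 gives the claim.

(ii) Index the classes by $j=L-k$. For an integer $n$ to be chosen, put

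$$
f^0_0=1,\qquad f^0_j=\tfrac13\quad(1\le j\le n),\qquad f^0_j=-1\quad(j>n).
$$

Let $E_L$ and $p^L$ be the Perron eigenvalue and normalized eigenvector of $Q/L+f^0$, and set $f=f^0-E_L$. Then $p^L$ is stationary for (3), with $\beta=L$. With $H_L=Q/L+f$, define

$$
G_L(s)=\langle f,(s-H_L)^{-1}fp^L\rangle,\qquad \operatorname{Re}s>0 .
$$

If $G_L(s)=0$, the vector $v=(s-H_L)^{-1}fp^L$ satisfies $s\sum_jv_j=\langle f,v\rangle=0$. It is then an eigenvector of the linearization of (3), with eigenvalue $Ls$. By (P2), it suffices to find such a zero.

We let $L\to\infty$. The diagonal entry of $Q/L+f^0$ at $j=0$ vanishes, so $0\le E_L\le 1$. For $i\ge n$, summing the eigenvalue equation over $j>i$ gives $\sum_{j>i}p^L_j\le p^L_i$. The tails thus decay geometrically, and the vectors $p^L$ are precompact in $\ell^1$. Any limit $(E,p)$ satisfies $p_{j-1}=(E+1-f^0_j)p_j$, with $p_{-1}=0$. At the first nonzero coordinate, this forces $j=0$ and $E=0$. Hence

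$$
p_j=(2/3)^{n-j}p_n\quad(j\le n),\qquad p_j=2^{n-j}p_n\quad(j\ge n).
$$

The operators $H_L$, extended by zero, are uniformly bounded on $\ell^1$. They converge strongly to $(Hv)_j=v_{j-1}-(1-f^0_j)v_j$. Moreover $|\langle f,e^{\tau H_L}fp^L\rangle|\le\|f\|_\infty^2$, because $e^{\tau H_L}$ is positive and fixes $p^L$. Taking Laplace transforms, $G_L$ converges locally uniformly in $\operatorname{Re}s>0$ to

$$
G_\infty(s)=\langle f^0,v\rangle=s\sum_jv_j,\qquad\text{where }(s-H)v=f^0p .
$$

Put $w=(1+3s/2)^{-1}$. The recursion for $v$ gives $sv_j=p_j(1+2w^j)/3$ for $j\le n$, and $(s+1)\sum_{j>n}v_j=v_n-p_n$. Therefore

$$
\frac{G_\infty(s)}{p_n}=\sum_{j=0}^n\Big(\frac23\Big)^{n-j}\frac{1+2w^j}{3}+\frac{(1+2w^n)/3-s}{s+1}.
$$

Set $s=2\zeta/(3n)$. As $n\to\infty$, this tends to $\frac43(1+2e^{-\zeta})$, locally uniformly in $\operatorname{Re}\zeta>0$. The limit vanishes at $\zeta=\log2+i\pi$. By Hurwitz's theorem, $G_\infty$ has a zero with positive real part for large $n$, and then so does $G_L$ for large $L$.

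Finally, a convergent solution must tend to the unique stationary state, and so must eventually lie in its local centre-stable manifold. That manifold has positive codimension, so the initial conditions leading to it form a null set. ∎

## Cycles and chaos

We now ask what can replace the stationary state.

**Theorem 3.** *Let $C>1$ and $\vartheta>0$, and let $V$ be a smooth vector field on a closed manifold $M$. There are a length $L$, a $\vartheta$-additive map and constants $\chi>0$, $\omega_0\ge1$ with the following property. For all sufficiently small $q$, and then all sufficiently small $\mu/\lambda$, eq. (2) carries a field $\chi W$ on $M\times S^1$, where*

$$
\|W-(V,\omega_0)\|_{C^1}<\vartheta .
$$

*The invariant manifold lies in the interior of the simplex, and on it $\bar x=x^*+O(\mu/\lambda)$. As $\mu/\lambda\to0$, it converges to an embedded copy of $M\times S^1$.*

The circle cannot be dropped in general. If $V$ has two hyperbolic zeros, so does every nearby field, and Theorem 1 forbids this.

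The proof uses chains in which many oscillatory modes lose stability together. Let $\Omega$ be a finite set of positive integers, and let $A_\omega$, $\omega\in\Omega$, be complex amplitudes, with $A_{-\omega}=\overline{A_\omega}$. A *resonant system* is

$$
\dot A_\omega=Z_\omega(A)=\ell_\omega A_\omega+\sum_{\omega'+\omega''=\omega}\Gamma(\omega',\omega'')A_{\omega'}A_{\omega''}. \tag{7}
$$

The sum runs over ordered pairs in $\pm\Omega$, the coefficients are complex, and $\Gamma$ is symmetric. The field $Z$ commutes with the rotations $(e^{tJ}A)_\omega=e^{i\omega t}A_\omega$.

We first show that resonant systems can approximate any flow. Computing polynomials with fast variables is a standard device (see, e.g., [13]). Here we must also respect the resonance condition, with only one mode at each frequency.

**Lemma 2.** *Resonant systems carry fields arbitrarily $C^1$-close to $(V,0)$ on $M\times S^1$, with a map $\pi$ satisfying $\pi(e^{tJ}A)=\pi(A)+(0,t)$.*

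*Proof.* Embed $M$ in $\mathbb R^d$, with a tubular retraction $\pi_0$. Extend $V$ by a strong normal contraction and approximate the extension in $C^1$ by a polynomial field $F$. By (P1), $F$ carries a field close to $V$.

Take $D$ large. Since $2yy'=(y+y')^2-y^2-y'^2$, the polynomials $F_i(y)+Dy_i$ can be computed from $y_1,\dots,y_d$ by a recursion

$$
y_i=a_i+\sum_{j<i}(a_{ij}y_j+a'_{ij}y_j^2),\qquad d<i\le n,
$$

with real coefficients. Say that $F_i+Dy_i=y_{o(i)}$, where $o(i)>d$.

Let $\sigma_i=8^i$ and $\Omega=\{1,\dots,2\sigma_n\}$. Write $S_i=A_{\sigma_i}$ and $U_i=A_{2\sigma_i}$ for $1\le i\le n$. Call the remaining frequencies in $\Omega$ *carriers*. Every carrier $\omega\ge2$ is a sum $\omega'+\omega''$ of two carriers, either $1+(\omega-1)$ or $2+(\omega-2)$. For $j<i$, the numbers $\sigma_i\pm\sigma_j$ and $\sigma_i-2\sigma_j$ are carriers, because they are not powers of two. Consider the resonant system

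$$
\begin{aligned}
\dot A_1&=D(A_1-A_{-1}A_2),\\
\dot S_i&=-DS_i+\tfrac12\big(A_{\sigma_i-\sigma_{o(i)}}S_{o(i)}+A_{\sigma_i+\sigma_{o(i)}}\overline{S_{o(i)}}\big) &&(i\le d),\\
\Lambda^{-1}\dot A_\omega&=A_{\omega'}A_{\omega''}-A_\omega &&(\text{carriers }\omega\ge2),\\
\Lambda^{-1}\dot U_i&=S_i^2-U_i &&(i\le n),\\
\Lambda^{-1}\dot S_i&=a_iA_1A_{\sigma_i-1}+\sum_{j<i}\big(a_{ij}A_{\sigma_i-\sigma_j}S_j+a'_{ij}A_{\sigma_i-2\sigma_j}U_j\big)-S_i &&(i>d).
\end{aligned}
$$

The fast Jacobian is triangular with diagonal entries $-1$, so (P2) applies as $\Lambda\to\infty$.

In the reduced system, put $A_1=re^{i\varphi}$ and $S_j=e^{i\sigma_j\varphi}z_j$. Each carrier amplitude equals $A_1^\omega$, so $\dot r=Dr(1-r^2)$ and $\dot\varphi=0$. Each $z_{o(i)}$ is a polynomial in $r,z_1,\dots,z_d$ with real coefficients, and equals $F_i(z)+Dz_i$ at $r=1$. The set $\{r=1,\ \operatorname{Im}z=0\}$ is therefore invariant, and on it $\dot z=F(z)$.

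To first order, $r-1$ and $\operatorname{Im}z$ decay at rates $2D$ and $D$. For large $D$ these exceed all rates of $F$ near $M$. Hence the reduced system carries a field close to $(V,0)$, with $\pi=(\pi_0(\operatorname{Re}z),\varphi)$. ∎

Next we compute the coefficients $\Gamma$ of a chain. Suppose that the zeros of $G$ in $\operatorname{Re}s\ge0$ are simple and are exactly $\pm i\omega$, $\omega\in\Omega$. At such a zero $s$, the linear part of (5) has right eigenvector $v_s=sR(s)K\mathbf 1$, with $b(v_s)=s$. Its left eigenvector is $v\mapsto(R(s)v)_1$. Their pairing is $-s\,(G(s)/s)'=-G'(s)$.

Insert $v=\sum_{\omega\in\pm\Omega}A_\omega v_{i\omega}$ into the quadratic term $b(v)Kv$, and apply the left eigenvector at $s'+s''$. The pair $(s',s'')$ contributes $s's''$ times

$$
\big(R(s'+s'')KR(s'')K\mathbf 1\big)_1
=\mathbb E\iint_{0<\tau'<\tau''}e^{-s'\tau'-s''\tau''}K_{I(\tau')}K_{I(\tau'')}\,d\tau'd\tau'' .
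$$

The symmetric part of this expression is $\mathbb E[Y(s')Y(s'')]/(2s's'')$. This holds for positive real parts, and extends by continuity to the imaginary values we need. Since $\mathbb EY(i\omega)=0$, the resonant coefficients of the chain are

$$
\Gamma_{\rm chain}(\omega',\omega'')=-\frac{\operatorname{Cov}\big(Y(i\omega'),Y(i\omega'')\big)}{2G'(i\omega'+i\omega'')}, \tag{8}
$$

where the covariance is bilinear. The mean of $Y$ thus sets the frequencies, and its fluctuations set the interactions. We can prescribe the two separately.

**Lemma 3.** *Given $\Omega$ and $\Gamma$, there is a chain with the following properties.*

*(a) The zeros of $G$ in $\operatorname{Re}s\ge0$ are simple and are exactly $\pm i\omega$, $\omega\in\Omega$.*

*(b) A positive multiple of $\Gamma_{\rm chain}$ is as close to $\Gamma$ as desired.*

*(c) At fixed rates, the real-linear map $(\kappa_j)\mapsto(G(i\omega))_{\omega\in\Omega}$ is onto $\mathbb C^\Omega$.*

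*Proof.* We start from

$$
G_0(s)=\prod_{\omega\in\Omega}\frac{(s^2+\omega^2)(s+\frac32)}{(s+\frac12)^3}
=\prod_{\omega\in\Omega}\left[1+\frac{\omega^2-\frac34}{(s+\frac12)^2}+\frac{\omega^2+\frac14}{(s+\frac12)^3}\right].
$$

It has the zeros required in (a). The second form shows that $G_0(s)=1+\int_0^\infty\Phi_0(\tau)e^{-s\tau}d\tau$, where $\Phi_0$ is $e^{-\tau/2}$ times a polynomial that is positive for $\tau>0$.

Consider the real quadratic form

$$
-4\operatorname{Re}\sum_{\omega\in\Omega}\ \sum_{\omega'+\omega''=\omega}G_0'(i\omega)\Gamma(\omega',\omega'')A_{\omega'}A_{\omega''}.
$$

After adding a large multiple of $\sum|A_\omega|^2$, it is a sum of squares of real linear forms. Write these forms as $\sum_{\omega\in\pm\Omega}i\omega\,\xi^l_\omega A_\omega$, for $l=1,\dots,n$, with $\xi^l_{-\omega}=\overline{\xi^l_\omega}$. Comparing coefficients gives

$$
\sum_l(i\omega')(i\omega'')\,\xi^l_{\omega'}\xi^l_{\omega''}=-2G_0'(i\omega)\Gamma(\omega',\omega'')
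\qquad(\omega'+\omega''=\omega\in\Omega). \tag{9}
$$

Put $\xi^{n+1}=0$. Choose trigonometric polynomials $P_l$ with $\int_0^{2\pi}P_le^{-i\omega\tau}d\tau=\xi^l_\omega-\xi^{l+1}_\omega$ for $\omega\in\Omega$. By adding constants, we make them positive.

*The chain.* Let $T$ be a large multiple of $2\pi$, and put $h=e^{-T}$ and $t_l=T+2\pi(l-1)$. Define

$$
\Phi=\Phi_0+\psi\ \text{ on }[0,T),\qquad \Phi=hP_l\ \text{ on }[t_l,t_{l+1}).
$$

The correction $\psi$ vanishes outside $[2\pi,4\pi]$. On that interval it is a real combination of $\cos\omega\tau$ and $\sin\omega\tau$, $\omega\in\Omega$, to be fixed below.

Divide $[0,t_{n+1})$ into cells of length $\Delta=2\pi/N$. The first class of the chain has weight $1$. It is followed by one class for each cell, in order, whose weight is the integral of $\Phi$ over the cell. The waiting time to enter a class has mean $\Delta$, except for the cells starting at $t_1,\dots,t_n$, where it has mean $h$.

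The waiting times of mean $\Delta$ have total variance $O(\Delta)$, and their sum has bounded exponential moments. So, as $N\to\infty$ at fixed $T$,

$$
Y(s)\longrightarrow 1+\int_0^T(\Phi_0+\psi)e^{-s\tau}d\tau
+h\sum_{l=1}^ne^{-sh(e_1+\dots+e_l)}\int_{t_l}^{t_{l+1}}P_le^{-s\tau}d\tau , \tag{10}
$$

where the $e_l$ are independent exponential variables of mean $1$. The convergence is in mean square, locally uniformly in $\operatorname{Re}s>-\frac12$ and uniformly for bounded $\psi$. Now let $T\to\infty$, choosing $N$ so large that the error in (10) is $o(h^4)$ on every compact subset of this half-plane.

*The zeros.* The conditions $G(i\omega)=0$ are affine equations for $\psi$. Their linear part tends to the isomorphism $\psi\mapsto(\int\psi e^{-i\omega\tau}d\tau)_{\omega\in\Omega}$, which proves (c). Their constant part tends to $G_0(i\omega)=0$. They therefore have a solution $\psi\to0$, and for large $T$ all weights are positive. With this choice, $G\to G_0$ locally uniformly in $\operatorname{Re}s>-\frac12$.

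To exclude distant zeros, let $\operatorname{Re}s\ge0$. The weight of the $j$th cell in $[0,T)$ enters $G$ multiplied by $(1+s\Delta)^{-j}$. The partial sums of these powers are bounded by $2/(|s|\Delta)$. The weights have supremum and total variation $O(\Delta)$, uniformly in $T$. Summation by parts gives

$$
|G(s)-1|\le \text{const}\,(|s|^{-1}+h),
$$

where the term $h$ bounds the contribution of the remaining cells. The zeros in $\operatorname{Re}s\ge0$ thus stay in a fixed compact set. Hurwitz's theorem now gives (a).

*The interactions.* At $s=i\omega$, expand the random factors in (10) and sum by parts in $l$. In mean square,

$$
Y(i\omega)=\text{const}-i\omega h^2\sum_le_l\,\xi^l_\omega+O(h^3).
$$

By (8) and (9), $\Gamma_{\rm chain}=h^4(\Gamma+o(1))$. This is (b). ∎

*Proof of Theorem 3.* Take a resonant system from Lemma 2, and a chain from Lemma 3 for its $\Omega$ and $\Gamma$. A positive factor in $\Gamma$ is absorbed by rescaling the amplitudes. By (P1), we may therefore assume that the field $Z$ in (7) has $\Gamma=\Gamma_{\rm chain}$ and still carries a field close to $(V,0)$.

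By (c), we can vary the weights smoothly with a small parameter $\eta>0$ so that $G(i\omega+\eta\ell_\omega)=0$ for all $\omega\in\Omega$. By (6), these numbers and their conjugates are eigenvalues of the chain. All other eigenvalues stay in a fixed half-plane to the left of the imaginary axis.

The centre manifold theorem, with $\eta$ as a parameter, gives a locally invariant manifold with coordinates $A_\omega$, which attracts at a rate of order one. On it, a quadratic change of coordinates removes the nonresonant quadratic terms present at $\eta=0$ [17]. Replace $A$ by $\eta A$, and measure time in units of $1/\eta$. We obtain

$$
\dot A=\eta^{-1}JA+Z(A)+O(\eta), \tag{11}
$$

where the error is measured in $C^1$ on bounded sets.

Let $\Psi^t$ be the flow of (11). The rotations are isometries and commute with $Z$. By Gronwall's inequality, $e^{-tJ/\eta}\Psi^t$ therefore tends to the flow of $Z$ in $C^1$, for bounded $t$ and near the invariant manifold of $Z$. Choose $t_\eta\in2\pi\eta\mathbb Z$ with $t_\eta\to1$. Then $\Psi^{t_\eta}$ tends to the time-one map of $Z$, and (P1) gives it a normally attracting manifold $\mathcal N_\eta$.

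For small $|t|$, the set $\Psi^t\mathcal N_\eta$ is also invariant under $\Psi^{t_\eta}$ and lies in the same neighbourhood. By maximality it is contained in $\mathcal N_\eta$. So $\mathcal N_\eta$ is invariant under the flow. It is normally attracting in the whole chain, because in these units the centre manifold attracts at a rate of order $1/\eta$, while the rates within it are bounded.

The map $\pi$ of Lemma 2 takes $\eta^{-1}JA$ exactly to $(0,\eta^{-1})$. In its original time units, the chain therefore carries $\eta W$, where $W-(V,\eta^{-1})$ is as small as we wish in $C^1$. Its invariant manifold lies within $O(\eta)$ of $\mathbf 1$, and so in $u>0$.

Fix $\eta$ and apply Lemma 1. This gives the theorem with $\omega_0=1/\eta$ and $\chi=\delta\eta$. As $\mu/\lambda\to0$, the manifold converges to the corresponding manifold of (3). The multiplier $\beta$ stays bounded on it, so $\bar x-x^*=-\varepsilon\beta/\alpha=O(\mu/\lambda)$. ∎

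Two choices of $V$ show what can occur under the hypotheses of Theorem 3.

(i) Let $V$ have $n$ hyperbolic sinks on a circle. For small $\vartheta$, the return map after one turn of the fast angle contracts an interval around each sink into itself. Hence eq. (2) can have *any number of coexisting stable limit cycles*.

(ii) Let $V$ generate an Anosov flow. Its expanding cone field is independent of the fast angle, and the constant $\omega_0$ does not enter the linearized equations. The cone field therefore persists for small $\vartheta$. Hence eq. (2) can have an attracting manifold on which *every orbit has a positive Lyapunov exponent*.

## Discussion

The quasispecies found in [2] is globally attracting, but this does not follow from the stability of the Nash equilibrium. The same game and the same mutation scheme support cycles and chaos once the effects of successive hawk alleles are slightly unequal. In the slow mutation regime this motion is almost invisible in the average strategy, which stays within $O(\mu/\lambda)$ of $x^*$. The genetic composition keeps changing on a time scale proportional to $1/\mu$, with an amplitude that does not vanish with $\mu$.

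Only the shape $f$ of the map enters eq. (3). In Lemma 1 we could also have chosen $\alpha=1/(L+\delta)$ and $x^*=\alpha\delta$, which gives $x_0=0$, $x_L=1$ and $x_k=k/L+O(\delta)$. For suitable large costs $C$, the examples are thus small perturbations of the original map of [2].

Small $q$ does not require a large chemical alphabet. If $c$ is a prime power, replace each locus by a block of $(c^r-1)/(c-1)$ letters, read as hawk when it is a word of the Hamming code. Every point mutation of a codeword leaves the code, and every other word has exactly one neighbour in it. The number of hawk blocks therefore mutates according to (1), with $q=c^{-r}$.

These are existence results. In the nearly additive examples, most sequences carry no hawk allele and the motion takes place in rare classes. Theorem 3 also uses very long sequences, and gives small amplitudes and local attraction only. Theorem 2(ii) shows that instability does not need small $q$, but it does not identify the attractor. We have not determined whether Theorem 3 holds at a fixed $q$ for monotone maps, or how large a finite population must be to display these dynamics.
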